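# Differentially Private Data Release over Arbitrary Joins with Near-Optimal Error on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the differentially private release of a synthetic dataset that answers many linear queries over a join of several tables. Ghazi, Hu, Kumar and Manurangsi (PODS 2023) achieve error roughly $\sqrt{\mathrm{count}\cdot\mathrm{RS}}+\mathrm{RS}$, where count is the join size and RS is the residual sensitivity. Their lower bound involves only the local sensitivity, and their finer upper bounds apply only to hierarchical joins.

We first close the gap by replacing RS with the downward sensitivity. We then show that every join, including non-hierarchical and cyclic ones, admits error $\widetilde O(\Phi/\epsilon)$. Here $\Phi$ is the Euclidean norm of the vector that records how many join results are lost by deleting one copy of each tuple. The bound is attained in polynomial time under approximate differential privacy, and information-theoretically under pure differential privacy. A lower bound for every instance shows that, for constant $\epsilon$ and up to logarithmic factors, $\Phi$ is the smallest monotone error bound valid for general workloads.

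## 1 Introduction

A synthetic dataset released under differential privacy (DP) [9] lets analysts evaluate many queries while the privacy cost is paid once. For one table with $n$ records, private multiplicative weights (PMW) [15, 16] answers a large family of linear queries with error about $\sqrt n$.

When the queries range over a join, one tuple can take part in many join results, and different tuples can matter to very different degrees. Ghazi, Hu, Kumar and Manurangsi [14] gave the first general algorithm for this setting. They asked whether their refinement for skewed data extends to non-hierarchical joins, and how instance optimality can be defined and proved for many queries. Both are parts of the question we address: which statistic of a multi-table instance determines the error of private data release?

### 1.1 Problem Definition

**Joins and Linear Queries.** A natural join $\mathcal H$ has a constant number $m$ of relations, with finite domains $\mathbb D_1,\dots,\mathbb D_m$. Let $T$ be the disjoint union of these domains, and let $\mathbb D$ be the domain of all attributes together, so $|T|\le m|\mathbb D|$. For $v\in\mathbb D$, we write $t\in v$ if the tuple $t\in T$ is one of the $m$ projections of $v$.

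An instance $\mathbf I$ is a vector $r\in\mathbb Z_{\ge0}^T$ of multiplicities, and its size is $n=\|r\|_1$. Its join result $w$ and join size are
$$w_v=\prod_{t\in v}r_t,\qquad \mathrm{count}(\mathbf I)=\|w\|_1 .$$
A *sub-instance* is an instance $r'$ with $r'\le r$ coordinatewise.

A workload $\mathcal Q$ is a finite set of functions $q:\mathbb D\to[-1,1]$. This includes the product queries of [14]. For $F\in\mathbb R^{\mathbb D}$, put
$$q(F)=\sum_v q(v)F_v,\qquad \|F\|_{\mathcal Q}=\max_{q\in\mathcal Q}|q(F)|\le\|F\|_1 .$$
The goal is to release $F\ge 0$ with small error $\|F-w\|_{\mathcal Q}$. As in the algorithms of [14, 15], $F$ may be fractional.

**DP Setting.** Write $X\approx_{(\epsilon,\delta)}Y$ if $\Pr[X\in S]\le e^\epsilon\Pr[Y\in S]+\delta$ for all events $S$, and likewise with $X$ and $Y$ exchanged. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathcal A(r)\approx_{(\epsilon,\delta)}\mathcal A(r')$ whenever $\|r-r'\|_1=1$. The case $\delta=0$ is *pure* DP.

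**Influences.** The *influence* $s_t$ of a tuple is the drop in join size when one copy of it is deleted:
$$s_t=\frac1{r_t}\sum_{v\ni t}w_v\quad\text{if } r_t>0,\qquad s_t=0\quad\text{if } r_t=0 .$$
The *downward sensitivity* is $\mathrm{DS}(\mathbf I)=\|s\|_\infty$, and the *influence norm* is $\Phi(\mathbf I)=\|s\|_2$. Each distinct tuple appears once in this norm, whatever its multiplicity. Both quantities are *monotone*, meaning that they do not increase on passing to a sub-instance.

The local sensitivity LS of the join size also accounts for insertions. The residual sensitivity RS [8] is a smooth upper bound on LS, taken in [14] with smoothing parameter $1/\lambda$, where $\lambda=\frac1\epsilon\log\frac1\delta$. Since $\sum_t r_ts_t=m\cdot\mathrm{count}$, we have
$$\Phi\le\sqrt{m\cdot\mathrm{count}\cdot\mathrm{DS}},\qquad \mathrm{DS}\le\mathrm{LS}\le\mathrm{RS}. \tag{1}$$

**Notation.** We assume $0<\epsilon\le1$, $0<\delta,\beta\le\frac12$ and $|\mathbb D|,|\mathcal Q|\ge2$. Define
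$$f(\epsilon,\delta,\beta)=\sqrt{\tfrac1\epsilon\log\tfrac{|\mathcal Q|}{\beta}}\;\Big(\log|\mathbb D|\,\log\tfrac1\delta\Big)^{1/4},\qquad f^{\rm upper}=\sqrt{\lambda\log|\mathcal Q|}\;\log^{1/4}|\mathbb D| .$$
The notation $\widetilde O$ hides polylogarithmic factors in $n,|\mathbb D|,|\mathcal Q|,1/\epsilon,1/\delta,1/\beta$. *Polynomial time* means time polynomial in $n,|\mathbb D|,|\mathcal Q|,1/\epsilon,\log\frac1{\delta\beta}$ with probability $1-\beta$, given exact real arithmetic and sampling.

### 1.2 Prior Work

The best general bound we know of for this problem is the following.

**Theorem 1.1 ([14]).** *For every join and workload there is an $(\epsilon,\delta)$-DP algorithm whose error, with probability $1-1/\mathrm{poly}(|\mathcal Q|)$, is*
$$O\Big(\big(\sqrt{\mathrm{count}(\mathbf I)\,\mathrm{RS}(\mathbf I)}+\mathrm{RS}(\mathbf I)\sqrt\lambda\big)f^{\rm upper}\Big).$$

For suitably large domains and workloads, the same paper proves a lower bound of $\widetilde\Omega(\min\{\mathrm{OUT},\sqrt{\mathrm{OUT}\cdot\Delta/\epsilon}\})$ over instances of join size OUT and local sensitivity $\Delta$. For hierarchical joins it refines Theorem 1.1 by *uniformization*, which splits the instance by degrees and releases each part separately.

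For a single query, error governed by downward sensitivity is known from R2T [6], which builds on the truncation linear programs of [4, 17]. Dong, Sun and Yi [7] treat multiple queries, with error polynomial in their number. Aden-Ali et al. [1] give a stable degree truncation for graphs, where a record involves two individuals. They leave open the case of hypergraphs, which is the one that multi-way joins produce.

For one table under pure DP, Fitzsimons [13] recently obtained the square-root rate. We use the following later version, and only for our pure-DP result.

**Theorem 1.2 (Zou [21, Theorem 2]).** *Let $M\ge1$, $d\ge2$, $0<\epsilon\le1$ and $0<\beta<\frac12$. Fix $k$ queries with values in $[0,1]$ on a domain of size $d$. There is an algorithm on histograms of $M$ records that is $(\epsilon,0)$-DP under replacement of a record and outputs a probability distribution. With probability $1-\beta$, this distribution matches all $k$ empirical means within $O\big(\sqrt{\log(2d/\beta)\log(2k)/(M\epsilon)}\big)$.*

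### 1.3 Our Results

Our first result removes residual sensitivity from Theorem 1.1.

**Theorem 1.3.** *For every join and workload there is a polynomial-time $(\epsilon,\delta)$-DP algorithm whose error, with probability $1-\beta$, is*
$$O\Big(\sqrt{\mathrm{count}(\mathbf I)\,\mathrm{DS}(\mathbf I)}\;\Big(f(\epsilon,\delta,\beta)+\sqrt{\tfrac1\epsilon\log\log(\mathrm{DS}(\mathbf I)+4)}\Big)\Big).$$
*For $\beta=1/\mathrm{poly}(|\mathcal Q|)$ and $\delta\le1/\log(n+4)$, this is $O\big(\sqrt{\mathrm{count}(\mathbf I)\,\mathrm{DS}(\mathbf I)}\cdot f^{\rm upper}\big)$.*

As $\mathrm{DS}\le\mathrm{LS}$, the lower bound of [14] is therefore tight up to logarithmic factors for every join. This theorem combines known tools. Our main result needs new ones, and it can be polynomially stronger.

**Theorem 1.4 (Main).** *Let $\Gamma=\log\frac{n+4}{\epsilon\beta}$. For every join and workload, the following errors are achievable on every instance with probability $1-\beta$.*

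*(a) By a polynomial-time $(\epsilon,\delta)$-DP algorithm:*
$$O\Big(\frac{\Phi(\mathbf I)}\epsilon\cdot\Gamma\,\log^{3/4}\tfrac1\delta\;\log^{1/4}|\mathbb D|\;\sqrt{\log\tfrac{|\mathcal Q|\Gamma}\beta}\Big).$$

*(b) By an $(\epsilon,0)$-DP mechanism, with no bound on running time:*
$$O\Big(\frac{\Phi(\mathbf I)}\epsilon\cdot\Gamma\,(\Gamma+\log|\mathbb D|)\sqrt{\log|\mathcal Q|}\Big).$$

By monotonicity, the bound for $\mathbf I$ also holds on all its sub-instances. In this sense it is nearly optimal for every $\mathbf I$, even against algorithms designed with $\mathbf I$ in hand.

**Theorem 1.5.** *Every join has a workload $\mathcal Q^*$ of at most $2m|\mathbb D|$ product queries with the following property. Let $k\ge1$ be an integer with $k\epsilon\le1$ and $k\delta\le0.1$. Let $\mathbf I$ be any instance whose nonzero multiplicities are at least $k$. Then every $(\epsilon,\delta)$-DP algorithm answering $\mathcal Q^*$ has, on some sub-instance of $\mathbf I$, error at least $0.15\,k\,\Phi(\mathbf I)/\sqrt m$ with probability at least $0.1$.*

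The case $k=1$ covers all instances. It shows that any monotone error bound $E(\cdot)$ achieved on $\mathcal Q^*$ with probability above $0.9$ satisfies $E(\mathbf I)=\Omega(\Phi(\mathbf I))$ for every $\mathbf I$. The case $k=\lfloor1/\epsilon\rfloor$ shows that the factor $1/\epsilon$ in Theorem 1.4 is necessary. Benchmarks based on sub-instances have appeared in other settings [5, 6, 18].

For constant $\epsilon$ and up to logarithms, Theorem 1.4 also subsumes uniformization. Suppose sub-instances $\mathbf I^1,\mathbf I^2,\dots$ have join results summing to $w$. Then $s_t=\sum_i(r^i_t/r_t)s^i_t\le\sum_is^i_t$ for every present tuple, so (1) gives
$$\Phi(\mathbf I)\le\sum_i\sqrt{m\cdot\mathrm{count}(\mathbf I^i)\,\mathrm{DS}(\mathbf I^i)} .$$
Thus we compete with every such partition, for every join, whether or not the partition can be found privately.

## 2 Preliminaries

**Standard Mechanisms.** We use the Laplace mechanism, group privacy, and basic and parallel composition, together with three further facts from [10].

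- For $k$ scores of sensitivity $\tau$, the $\epsilon$-DP exponential mechanism falls short of the best score by more than $\frac{2\tau}\epsilon(\ln k+x)$ with probability at most $e^{-x}$.
- An adaptive composition of $K$ mechanisms, each $\epsilon/\sqrt{8K\ln(1/\delta)}$-DP, is $(\epsilon,\delta)$-DP.
- For a sequence of queries of sensitivity $\tau$, add $\mathrm{Lap}(2\tau/\epsilon)$ noise to a threshold and independent $\mathrm{Lap}(4\tau/\epsilon)$ noise to each query. Reporting the first query below the threshold is $\epsilon$-DP (the sparse vector technique).

**PMW with Surrogate Answers.** PMW tolerates answers that are only approximately linear. Appendix A gives the standard argument.

**Lemma 2.1.** *Let $M,\tau>0$ be public. For each $q\in\mathcal Q$, let $\tilde q$ be a function of the input with global sensitivity at most $\tau$. There is an $(\epsilon,\delta)$-DP algorithm PMW with output $F\ge0$ and the following guarantee. If $y\in\mathbb R^{\mathbb D}_{\ge0}$ satisfies $\|y\|_1\le M$ and $|\tilde q-q(y)|\le b$ for all $q$, then with probability $1-\beta$,*
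$$\|F-y\|_{\mathcal Q}\le2b+O\big(\sqrt{M\tau}\,f(\epsilon,\delta,\beta)\big).$$

**Poisson Tables.** For a nonnegative vector $\mu$, let $\mathrm{Poi}(\mu)$ be the random table whose multiplicities are independent Poisson variables with means $\mu$. Square roots of vectors are taken coordinatewise, and $x_+=\max\{x,0\}$.

## 3 Join-As-One Algorithm

This section proves Theorem 1.3. (Missing proofs are in Appendix B.) Instead of bounding the sensitivity of the true answers, we give PMW surrogates whose sensitivity is small on all instances. Following [4, 6, 17], for $c:\mathbb D\to[0,1]$ and $\tau>0$ let
$$V_\tau(c)=\max\Big\{c(y)\;:\;0\le y\le w,\ \ \sum_{v\ni t}y_v\le\tau r_t\ \text{ for all }t\in T\Big\}.$$
Write $V_\tau=V_\tau(\mathbf 1)$ and $\tilde q_\tau=V_\tau(q_+)-V_\tau((-q)_+)$.

**Lemma 3.1.** *(i) Inserting one tuple increases $V_\tau(c)$ by an amount in $[0,\tau]$. (ii) $V_\tau$ is concave and nondecreasing in $\tau$, and equals $\mathrm{count}$ for $\tau\ge\mathrm{DS}$. (iii) $|\tilde q_\tau-q(w)|\le\mathrm{count}-V_\tau$.*

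**Algorithm 1.** Let $B=\frac{36}\epsilon\ln\frac8\beta$ and $h_j=(V_{2^{j+1}}-V_{2^j})/2^j$.

1. Draw $\rho\sim\mathrm{Lap}(12/\epsilon)$. Find the first $j\ge0$ with $h_j+\mathrm{Lap}(24/\epsilon)\le B+\rho$, and set $\tau=2^j$.
2. Set $\widehat M=V_\tau+\mathrm{Lap}(3\tau/\epsilon)$. If $\widehat M\le\tau B$, return $0$.
3. Run PMW with surrogates $\tilde q_\tau$, mass bound $M=2\widehat M$ and parameters $(\epsilon/3,\delta,\beta/2)$.

By Lemma 3.1(i), $h_j$ has sensitivity at most $2$, while $V_\tau$ and $\tilde q_\tau$ have sensitivity at most $\tau$. Each step spends $\epsilon/3$, so the algorithm is $(\epsilon,\delta)$-DP.

**Error Analysis.** Let $j^*=\lceil\log_2\max\{1,\mathrm{DS}\}\rceil$ and $B'=\frac1\epsilon\ln\frac{8(j^*+1)}\beta$. Each of the following fails with probability at most $\beta/8$:

- $|\rho|\le B/3$;
- the noise at index $j^*$ is at most $2B/3$;
- all noises at indices up to $j^*$ have magnitude at most $24B'$;
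- $|\widehat M-V_\tau|\le\tau B/2$.

Assume all four hold. If $\mathrm{count}=0$, the output is $0$ and is exact, so suppose $\mathrm{count}>0$. Since $h_{j^*}=0$, Step 1 stops at some $j\le j^*$, with $\tau\le2\,\mathrm{DS}$ and $h_j=O(B')$. By concavity,
$$b:=\mathrm{count}-V_\tau\le2^{j^*}h_j=O(B'\,\mathrm{DS}).$$
As $b\le\mathrm{count}$, this gives $b=O(\sqrt{\mathrm{count}\cdot\mathrm{DS}\cdot B'})$.

If Step 2 returns $0$, the error is at most $\mathrm{count}=b+V_\tau=O(B'\,\mathrm{DS})$, and hence is $O(\sqrt{\mathrm{count}\cdot\mathrm{DS}\cdot B'})$.

Otherwise $V_\tau\le M\le4V_\tau$. Let $y$ attain $V_\tau$. Then $\|w-y\|_1=b$, and $|\tilde q_\tau-q(y)|\le2b$ by Lemma 3.1(iii). Lemma 2.1 bounds the error by $5b+O(\sqrt{\mathrm{count}\cdot\mathrm{DS}}\,f)$.

Finally, $\sqrt{B'}=O\big(f+\sqrt{\epsilon^{-1}\log\log(\mathrm{DS}+4)}\big)$, which proves Theorem 1.3. Its simplified form uses $\mathrm{DS}\le n^m$. ∎

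**Example 3.2.** For $R_1(A,B)\bowtie R_2(A,C)\bowtie R_3(A,D)$, take $k$ join results with disjoint values. Add $k$ tuples to $R_1$ that share a fresh value $a^*$ of $A$. Then $\mathrm{count}=k$ and $\mathrm{DS}=\mathrm{LS}=1$. One insertion with value $a^*$ into $R_2$ raises LS to $k$, so $\mathrm{RS}=\Omega(k)$. Theorem 1.1 guarantees nothing better than the empty output, whereas Theorem 1.3 gives $\widetilde O(\sqrt{k/\epsilon})$.

## 4 Uniformized Sensitivity for All Joins

Theorem 1.3 still charges every join result at the largest influence. This is wasteful already on the three-table path join highlighted in [14]. (Missing proofs of this section are in Appendix C.)

**Example 4.1.** For $R_1(A,B)\bowtie R_2(B,C)\bowtie R_3(C,D)$, take $k$ join results with disjoint values. Add a fresh tuple of $R_2$ with $k^{1/4}$ partners in each of $R_1$ and $R_3$. Then $\sqrt{\mathrm{count}\cdot\mathrm{DS}}=\Theta(k^{3/4})$, but $\Phi=\Theta(k^{1/2})$.

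**Why Bucketing Fails.** One would like to group join results by the largest influence among their tuples. However, one inserted tuple can raise the influences of arbitrarily many others and move all their results to another bucket. Even the lowest bucket then has unbounded sensitivity.

**Our Approach.** We split the join result fractionally, so that the *square roots* of the parts are stable in Euclidean norm. We then show that this weak stability suffices for privacy if each part is Poisson sampled before it reaches a single-table algorithm.

### 4.1 A Stable Fractional Partition

For $\tau>0$, let $z\in\mathbb R^T$ minimize
$$\sum_t\tau r_t^2z_t^2+\sum_vw_v\Big(1-\sum_{t\in v}z_t\Big)_+^2,\qquad\text{and set}\quad\theta_v=\Big(1-\sum_{t\in v}z_t\Big)_+ . \tag{2}$$
Coordinates with $r_t=0$ do not affect the objective, and we set them to $0$. In the other coordinates the objective is strongly convex and differentiable, so the minimizer is unique. Using convex regularization to stabilize a truncation goes back to Raskhodnikova and Smith [20].

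The first-order conditions are
$$\tau r_t^2z_t=\sum_{v\ni t}w_v\theta_v\qquad\text{for all }t\in T. \tag{3}$$
They give $z\ge0$. If $z_t\ge1$, the right side of (3) would vanish, a contradiction. So all $z_t$ and $\theta_v$ lie in $[0,1]$.

For $w_v>0$ define $\kappa_v=\sum_{t\in v}s_t/r_t$. By (3), every present tuple has $z_t\le s_t/(\tau r_t)$. Together with the definition of $s_t$, this gives
$$1-\theta_v\le\frac{\kappa_v}\tau,\qquad\sum_{v:\,w_v>0}w_v\kappa_v=\Phi^2 . \tag{4}$$

Now take two arbitrary instances $r,r'$, and mark the quantities of the second with primes. Let $x_v=\sqrt{w_v}\,\theta_v$. Let $d_v=|\sqrt{w_v}-\sqrt{w'_v}|\sqrt{\theta_v}$ if $w_v\ge w'_v$, and use $\theta'_v$ in place of $\theta_v$ otherwise.

**Lemma 4.2.** *Both $\|d\|_2$ and $\|x-x'\|_2$ are at most $\sqrt{3m\tau}\,\|r-r'\|_2$.*

*Proof.* If $w_v>w'_v$, then
$$1-\sqrt{w'_v/w_v}\;\le\;1-\prod_{t\in v}\min\{1,r'_t/r_t\}\;\le\;\sum_{t\in v}\frac{|r_t-r'_t|}{r_t}.$$
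By Cauchy–Schwarz, $d_v^2\le m\,w_v\theta_v\sum_{t\in v}(r_t-r'_t)^2/r_t^2$. By (3) and $z_t\le1$, the sum over such $v$ is at most $m\tau\|r-r'\|_2^2$. The case $w'_v>w_v$ is symmetric, so $\|d\|_2^2\le2m\tau\|r-r'\|_2^2$.

Put $c_t=\tau r_t^2$ and $u_v=1-\sum_{t\in v}z_t$. Subtract the two versions of (3), multiply by $z_t-z'_t$, and sum over $t$:
$$\sum_t(c_tz_t-c'_tz'_t)(z_t-z'_t)+\sum_v(w_v\theta_v-w'_v\theta'_v)(u_v-u'_v)=0 .$$
Since $\theta_v=(u_v)_+$, we have $\theta_v(u_v-u'_v)\ge\theta_v(\theta_v-\theta'_v)$, and likewise with the instances exchanged. Replacing $u_v-u'_v$ by $\theta_v-\theta'_v$ therefore makes the left side at most $0$. Apply to both sums the identity
$$(cz-c'z')(z-z')=(\sqrt c\,z-\sqrt{c'}z')^2-(\sqrt c-\sqrt{c'})^2zz' .$$
Dropping the nonnegative squares indexed by $t$, we get
$$\|x-x'\|_2^2\le\sum_t(\sqrt{c_t}-\sqrt{c'_t})^2z_tz'_t+\sum_v(\sqrt{w_v}-\sqrt{w'_v})^2\theta_v\theta'_v\le\tau\|r-r'\|_2^2+\|d\|_2^2 .$$
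The lemma follows because $2m+1\le3m$. ∎

We now combine scales. For a public integer $N\ge2$, set
$$L=1+\lceil(m+1)\log_4N\rceil,\qquad\tau_j=4^j/N\quad(0\le j<L).$$
Let $\theta^j$ come from (2) with $\tau=\tau_j$, and define the $j$th part by
$$w^{(j)}_v=w_v\,\sin^2\!\big(\tfrac\pi2\theta^j_v\big)\prod_{i<j}\cos^2\!\big(\tfrac\pi2\theta^i_v\big). \tag{5}$$
Each level thus takes a fraction of the mass left by the earlier levels.

**Lemma 4.3.** *(i) For all instances $r,r'$ and all $j$,*
$$\big\|\sqrt{w^{(j)}}-\sqrt{w'^{(j)}}\big\|_2\le17\sqrt{m\tau_j}\,\|r-r'\|_2 .$$
*(ii) If $n\le N$, then $\sum_j\tau_j\|w^{(j)}\|_1\le17\Phi^2$ and $\|w-\sum_jw^{(j)}\|_1\le2\Phi$.*

### 4.2 Privacy from Poisson Sampling

Privacy amplification has been studied for importance sampling with record-dependent probabilities [12] and for sampling join results [19]. Here one tuple can change *all* the sampling rates, by a total amount that we do not control. The next lemma handles this. Its hypothesis, a Lipschitz condition on log-probabilities, is in the spirit of the Poisson inequalities of Bobkov and Ledoux [2].

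**Lemma 4.4.** *Let $\mathcal B$ be a $(1,\delta_0)$-DP algorithm on single tables over a finite domain, where $\delta_0\ge0$. Let $0<\eta\le\ell$. If $\|\sqrt\mu-\sqrt{\mu'}\|_2\le\eta/(16\sqrt\ell)$, then*
$$\mathcal B(\mathrm{Poi}(\mu))\approx_{(\eta,\;e^{-\ell}+e^{\eta/2}\delta_0)}\mathcal B(\mathrm{Poi}(\mu')).$$

*Proof.* Fix an event $S$. Let $\varphi(X)=\Pr[\mathcal B(X)\in S]$, and let $\mathbb E_\mu$ denote expectation over $X\sim\mathrm{Poi}(\mu)$. Put $H=\|\sqrt\mu-\sqrt{\mu'}\|_2$ and $a=8\ell/\eta\ge8$.

Define $\bar\mu$ by letting $\sqrt{\bar\mu_\omega}$ be the point of $\big[(1-\frac1{2a})\sqrt{\mu_\omega},\,(1+\frac1{2a})\sqrt{\mu_\omega}\big]$ nearest to $\sqrt{\mu'_\omega}$. The privacy of $\mathcal B$ will hide the change from $\mu'$ to $\bar\mu$, and the sampling will hide the change from $\bar\mu$ to $\mu$.

*Large relative changes.* If $\bar\mu_\omega\ne\mu'_\omega$, then $h=|\sqrt{\mu'_\omega}-\sqrt{\mu_\omega}|$ exceeds $\sqrt{\mu_\omega}/(2a)$. Hence
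$$|\mu'_\omega-\bar\mu_\omega|\le|\mu'_\omega-\mu_\omega|\le h(h+2\sqrt{\mu_\omega})\le5ah^2,$$
and so $\|\mu'-\bar\mu\|_1\le5aH^2\le\eta/4$.

Adding a record multiplies $G=\varphi+\delta_0$ by at most $e$. Let $\mu^-=\min\{\mu',\bar\mu\}$. Both $\mathrm{Poi}(\mu')$ and $\mathrm{Poi}(\bar\mu)$ arise from $\mathrm{Poi}(\mu^-)$ by adding an independent Poisson number of records. The Poisson moment generating function, and the probability of adding no record, give respectively
$$\mathbb E_{\mu'}G\le e^{(e-1)\|\mu'-\mu^-\|_1}\,\mathbb E_{\mu^-}G,\qquad \mathbb E_{\bar\mu}G\ge e^{-\|\bar\mu-\mu^-\|_1}\,\mathbb E_{\mu^-}G .$$
Therefore
$$\mathbb E_{\mu'}\varphi\le e^{\eta/2}\,(\mathbb E_{\bar\mu}\varphi+\delta_0). \tag{6}$$

*Small relative changes.* Write $\bar\mu_\omega=(1+y_\omega)^2\mu_\omega$, where $|2ay_\omega|\le1$ and $\sum_\omega\mu_\omega y_\omega^2\le H^2$. The likelihood ratio $Z$ of $\mathrm{Poi}(\bar\mu)$ to $\mathrm{Poi}(\mu)$ satisfies
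$$\begin{aligned}\ln\mathbb E_\mu Z^a&=\sum_\omega\mu_\omega\big[(1+y_\omega)^{2a}-1-a(2y_\omega+y_\omega^2)\big]\\&\le\sum_\omega\mu_\omega\big[e^{2ay_\omega}-1-2ay_\omega\big]\le4a^2H^2\le\ell .\end{aligned}$$
Splitting according to whether $Z\le e^{\eta/2}$,
$$\mathbb E_{\bar\mu}\varphi=\mathbb E_\mu[Z\varphi]\le e^{\eta/2}\mathbb E_\mu\varphi+e^{-(a-1)\eta/2}\,\mathbb E_\mu Z^a\le e^{\eta/2}\mathbb E_\mu\varphi+e^{\eta/2-3\ell}.$$
Substituting in (6) and using $\eta\le\ell$ gives one direction of the claim. The other is symmetric. ∎

The single-table algorithm must have no additive error term, since a nearly empty level may later be multiplied by a very large weight.

**Lemma 4.5.** *For $\delta_0\in[0,\frac12]$ and $\beta_0\in(0,\frac12)$ there is a $(1,\delta_0)$-DP algorithm* Single *with nonnegative output and the following guarantee. For every $\mu\in\mathbb R^{\mathbb D}_{\ge0}$ and $X\sim\mathrm{Poi}(\mu)$, with probability $1-3\beta_0$,*
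$$\|\mathrm{Single}(X)-\mu\|_{\mathcal Q}=O\big(g\sqrt{\|\mu\|_1}\big).$$
*Here $g=f(1,\delta_0,\beta_0)$ if $\delta_0>0$, and $g=\sqrt{\log(|\mathbb D|/\beta_0)\log|\mathcal Q|}$ if $\delta_0=0$.*

### 4.3 The Algorithm

**Algorithm 2** (parameters $\ell\ge1$ and $\delta_0$).

1. Set $N=\max\{2,\lceil n+\mathrm{Lap}(2/\epsilon)+\frac2\epsilon\ln\frac3\beta\rceil\}$, and replace each $r_t$ by $\min\{r_t,N\}$.
2. Compute the parts $w^{(0)},\dots,w^{(L-1)}$ by (5).
3. Set $\eta=\epsilon/4$, $p=\eta^2/(272^2\,mL\ell)$ and $\mu_j=p\,w^{(j)}/\tau_j$.
4. Independently for each $j$, draw $X_j\sim\mathrm{Poi}(\mu_j)$ and compute $F_j=\mathrm{Single}(X_j)$ with parameters $\delta_0$ and $\beta_0=\beta/(9L)$.
5. Return $F=\sum_j(\tau_j/p)F_j$.

For fixed $N$, let $P_r$ be the output distribution of Steps 2–5 on $r\in\{0,\dots,N\}^T$. Regard $(X_j)_j$ as one Poisson table with mean $\mu=(\mu_j)_j$. By parallel composition, $F$ is a $(1,\delta_0)$-DP function of this table. Lemma 4.3(i) gives
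$$\|\sqrt\mu-\sqrt{\mu'}\|_2\le17\sqrt{mLp}\,\|r-r'\|_2=\frac{\eta}{16\sqrt\ell}\,\|r-r'\|_2 . \tag{7}$$

**Lemma 4.6.** *With $\ell=\ln(2/\delta)$ and $\delta_0=\delta/4$, Algorithm 2 is $(\epsilon,\delta)$-DP.*

*Proof.* The value $N$ is $\epsilon/2$-DP, and capping maps neighbors to neighbors or to equal instances. We have $e^{-\ell}+e^{\eta/2}\delta_0\le\delta$. So (7) and Lemma 4.4 show that $r\mapsto P_r$ is $(\eta,\delta)$-DP for every $N$. Basic composition finishes the proof. ∎

**Error Analysis.** With probability $1-\beta/3$ we have $n\le N\le n+\frac4\epsilon\ln\frac3\beta+2$. Then capping changes nothing and $L=O(\Gamma)$. Given such an $N$, all $L$ calls to Single succeed with probability $1-\beta/3$. By Lemma 4.3(ii) and Cauchy–Schwarz,
$$\begin{aligned}\|F-w\|_{\mathcal Q}&\le2\Phi+O\Big(\frac g{\sqrt p}\sum_j\sqrt{\tau_j\|w^{(j)}\|_1}\Big)\\&\le2\Phi+O\Big(g\,\Phi\sqrt{L/p}\Big)=O\Big(\frac\Phi\epsilon\,\Gamma\sqrt\ell\,g\Big).\end{aligned} \tag{8}$$
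The parameters of Lemma 4.6 give the bound of Theorem 1.4(a). The algorithm solves $L$ convex quadratic programs and runs PMW on $L$ tables of expected size at most $N^{m+1}$, so it takes polynomial time. ∎

### 4.4 Pure Differential Privacy

By (7), changing $k$ different multiplicities by one moves $\sqrt\mu$ by a distance proportional to only $\sqrt k$. This slack lets us remove $\delta$. We use the likelihood envelope of Fitzsimons [13], which is related to the extension of Borgs et al. [3]. Our addition is a black-box condition under which the envelope has total mass close to one.

**Lemma 4.7.** *Let $(P_r)$ be distributions indexed by $\{0,\dots,N\}^T$. Suppose that $P_r\approx_{(k\eta,\,e^{-k\ell})}P_{r'}$ whenever $r-r'\in\{-1,0,1\}^T$ has $k\ge1$ nonzero entries. If $\gamma=|T|Ne^{-\ell}\le\frac12$, there is a $(2\eta,0)$-DP mechanism $r\mapsto P^*_r$ with $P^*_r(S)\ge P_r(S)/(1+2\gamma)$ for all $r$ and $S$.*

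*Proof of Theorem 1.4(b).* Take $\delta_0=0$ and $\ell=\ln(6|T|N/\beta)$, so that $\gamma=\beta/6$. If $r-r'\in\{-1,0,1\}^T$ has $k$ nonzero entries, the right side of (7) equals $k\eta/(16\sqrt{k\ell})$. Lemma 4.4 with parameters $(k\eta,k\ell)$ then verifies the hypothesis of Lemma 4.7.

Run Step 1 and sample from $P^*_r$. This is pure DP with parameter $\epsilon/2+2\eta=\epsilon$. Given a good $N$, bound (8) holds with probability at least $(1-\beta/3)/(1+\beta/3)\ge1-2\beta/3$. It remains to substitute $\ell=O(\Gamma+\log|\mathbb D|)$ and $g^2=O((\Gamma+\log|\mathbb D|)\log|\mathcal Q|)$. ∎

### 4.5 Lower Bound for Every Instance

We use a weighted form of the Fourier reconstruction attack of Dwork and Yekhanin [11].

*Proof of Theorem 1.5.* For each relation $i$, take a Hadamard matrix $H_i$ whose order $M_i$ is a power of two in $[|\mathbb D_i|,2|\mathbb D_i|)$. Assign distinct columns to the tuples of $\mathbb D_i$. Each row defines a query that applies this row to relation $i$ and the constant $1$ to the other relations. These queries form $\mathcal Q^*$.

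Assume $\Phi>0$, and choose $i$ with $\Phi_i^2:=\sum_{t\in\mathbb D_i}s_t^2\ge\Phi^2/m$. For each present tuple $t\in\mathbb D_i$, draw an independent uniform bit $b_t$ and delete $kb_t$ copies of $t$. Call the resulting sub-instance $\mathbf I_b$. The join is linear in relation $i$, so its Hadamard answers on $\mathbf I$ and $\mathbf I_b$ differ by $H_ix$, where $x_t=kb_ts_t$ and all other entries of $x$ are zero.

Let $\alpha$ be the algorithm's error on $\mathbf I_b$. Subtract its answers from the true answers on the fixed instance $\mathbf I$, and apply $H_i^{-1}$. Since $H_i/\sqrt{M_i}$ is orthogonal, the result $\hat x$ satisfies $\|\hat x-x\|_2\le\alpha$. Guess $\hat b_t=1$ exactly when $\hat x_t>ks_t/2$. Then
$$W:=\sum_ts_t^2\,\mathbf 1[\hat b_t\ne b_t]\le4\alpha^2/k^2 .$$

Fix all bits except $b_t$, and let $p_0,p_1$ be the probabilities of a wrong guess when $b_t=0,1$. By group privacy, the two output distributions are $(1,e/10)$-indistinguishable. Hence $1-p_1\le ep_0+e/10$, and symmetrically. Adding the two inequalities gives
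$$\frac{p_0+p_1}2\ge\frac{1-e/10}{1+e}>0.19 .$$
So $\mathbb EW\ge0.19\,\Phi_i^2$. As $W\le\Phi_i^2$, we have $W\ge0.09\,\Phi_i^2$ with probability at least $0.1$. In that event $\alpha\ge0.15\,k\Phi_i$. Some fixed $b$ attains at least this probability. ∎

## 5 Conclusions and Discussion

For constant $\epsilon$ and up to logarithmic factors, the influence norm determines the error of general-purpose private data release over the sub-instances of any instance of any join. This answers the questions of [14] on non-hierarchical joins and, in the sense of Theorem 1.5, on instance optimality. Three questions remain.

**Query-Specific Optimality.** Our lower bound uses one fixed hard workload. Easier workloads admit smaller error, and we do not resolve the question of [14] on adapting to them.

**Efficient Pure DP.** The envelope in Lemma 4.7 maximizes over all instances. We do not know how to attain Theorem 1.4(b) in polynomial time.

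**Small Privacy Budgets.** Theorem 1.3 scales as $1/\sqrt\epsilon$ and Theorem 1.4 as $1/\epsilon$, and each dependence is necessary on some instances. It would be interesting to find the optimal dependence on $\epsilon$ for each instance.

## A Guarantees of PMW

*Proof of Lemma 2.1.* We follow [15], in the selection-only form also used in [13]. Add a dummy point $\bot$ on which all queries vanish, and extend $y$ by $y_\bot=M-\|y\|_1$. Add a negated copy of each query, with the negated surrogate. Put
$$A=\ln(|\mathbb D|+1),\qquad G=\tfrac1\epsilon\ln\tfrac{|\mathcal Q|}\beta\sqrt{\ln\tfrac1\delta},\qquad K^*=\frac{M\sqrt A}{\tau G},$$
so that $f^2=\Theta(G\sqrt A)$. If $K^*<1$, output $0$. The error is then at most $M=O(\sqrt{M\tau}f)$.

Otherwise run $K=\lceil K^*\rceil$ rounds. In round $k$, let $F_k$ have total mass $M$ and be proportional to $\exp\big(\sqrt{2A/K}\sum_{i<k}q_i\big)$. Select $q_k$ by the exponential mechanism with scores $\tilde q-q(F_k)$ and parameter $\epsilon_0=\epsilon/\sqrt{8K\ln(1/\delta)}$. Output the average $F$ of the $F_k$, restricted to $\mathbb D$. Privacy follows by composition.

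Let $\xi_k$ be the shortfall of the selected score. The variable $Y_k=(\epsilon_0\xi_k/(2\tau)-\ln(2|\mathcal Q|))_+$ satisfies $\Pr[Y_k>x]\le e^{-x}$, so $\mathbb Ee^{Y_k/2}\le2$. By convexity, the same moment bound holds for the average of the $Y_k$. Markov's inequality then gives $\frac1K\sum_k\xi_k=O(\tau G\sqrt K)$ with probability $1-\beta$.

For every signed query $q$,
$$q(y)-q(F_k)\le q_k(y)-q_k(F_k)+\xi_k+2b .$$
The standard regret bound for exponential weights with gains in $[-1,1]$ is $\frac1K\sum_k\big(q_k(y)-q_k(F_k)\big)\le M\sqrt{2A/K}$. Averaging over $k$ yields
$$\|F-y\|_{\mathcal Q}\le2b+M\sqrt{2A/K}+O(\tau G\sqrt K)=2b+O(\sqrt{M\tau}\,f).\qquad∎$$

## B Missing Proofs in Section 3

*Proof of Lemma 3.1.* (i) Inserting a copy of $t$ enlarges the feasible set. Conversely, take a point that is feasible after the insertion, and multiply its coordinates $v\ni t$ by $r_t/(r_t+1)$. The result is feasible before the insertion. These coordinates had total mass at most $\tau(r_t+1)$, so the objective drops by at most $\tau$.

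(ii) The constraints are jointly linear in $(y,\tau)$ and relax as $\tau$ grows. The point $y=w$ is feasible once $\tau\ge\mathrm{DS}$.

(iii) Let $y$ attain $V_\tau$. For any $c:\mathbb D\to[0,1]$,
$$0\le c(w)-V_\tau(c)\le c(w-y)\le\mathrm{count}-V_\tau .$$
Apply this to $q_+$ and $(-q)_+$, and subtract. ∎

## C Missing Proofs in Section 4

*Proof of Lemma 4.3.* (i) Let $x^i,d^i$ be the vectors of Lemma 4.2 at scale $\tau_i$. Fix $v$, omit it from the notation, and assume $w\ge w'$ by symmetry. Put $\psi=\sin(\frac\pi2\theta^j)\prod_{i<j}\cos(\frac\pi2\theta^i)$. Then
$$0\le\psi\le\tfrac\pi2\theta^j,\qquad|\psi-\psi'|\le\tfrac\pi2\sum_{i\le j}|\theta^i-\theta'^i| .$$
Since $\theta^i\le\sqrt{\theta^i}$, we also have $(\sqrt w-\sqrt{w'})\theta^i\le d^i$, and hence $\sqrt{w'}\,|\theta^i-\theta'^i|\le|x^i-x'^i|+d^i$. Therefore
$$|\sqrt w\,\psi-\sqrt{w'}\psi'|\le(\sqrt w-\sqrt{w'})\psi+\sqrt{w'}\,|\psi-\psi'|\le\frac\pi2\sum_{i\le j}\big(|x^i-x'^i|+2d^i\big).$$
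Take Euclidean norms over $v$, and use Lemma 4.2 with $\sum_{i\le j}\sqrt{\tau_i}\le2\sqrt{\tau_j}$. The resulting constant is $3\sqrt3\,\pi<17$.

(ii) Fix $v$ with $w_v>0$. By (4),
$$\cos(\tfrac\pi2\theta^j_v)\le\tfrac\pi2(1-\theta^j_v)\le\tfrac\pi2\,\kappa_v/\tau_j. \tag{9}$$
Let $A=2\pi\kappa_v$. For $j\ge1$, applying (9) at level $j-1$ gives $w^{(j)}_v\le w_v\min\{1,A^2/\tau_j^2\}$. This also holds for $j=0$, because each $t\in v$ has $s_t\ge1$ and $r_t\le N$, so that $\kappa_v\ge1/N=\tau_0$. Summing two geometric series,
$$\sum_j\tau_jw^{(j)}_v\le w_v\sum_j\min\{\tau_j,A^2/\tau_j\}\le\tfrac83Aw_v\le17\,w_v\kappa_v .$$
Summing over $v$ and using (4) proves the first claim.

By telescoping, $w_v-\sum_jw^{(j)}_v=w_v\prod_{j<L}\cos^2(\frac\pi2\theta^j_v)$. By (9), this lies in $[0,\frac\pi2w_v\kappa_v/\tau_{L-1}]$. The total remainder is thus at most $\frac\pi2\Phi^2/\tau_{L-1}$. The second claim follows from
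$$\Phi\le m\cdot\mathrm{count}\le m(n/m)^m\le N^m\le\tau_{L-1}.\qquad∎$$

*Proof of Lemma 4.5.* Let $\Lambda=\ln(4|\mathcal Q|/\beta_0)$, which is $O(g^2)$. Compute $\hat k=\|X\|_1+\mathrm{Lap}(2)$. If $\hat k\le8\Lambda$, output $0$. Otherwise set $M=\lceil2\hat k\rceil$ and proceed as follows.

- If $\delta_0>0$, run Lemma 2.1 with $\tilde q=q(X)$, $\tau=1$ and parameters $(\frac12,\delta_0,\beta_0)$.
- If $\delta_0=0$, sort the records in a fixed order of $\mathbb D$, append copies of a dummy $\bot$ with $q(\bot)=0$, and keep the first $M$ records. An insertion into $X$ replaces at most one record of this multiset. Apply Theorem 1.2 with privacy parameter $\frac12$, failure probability $\beta_0$ and queries $(1+q)/2$. Multiply the output by $M$ and discard $\bot$.

In both cases the whole procedure is $(1,\delta_0)$-DP. If $\|X\|_1\le M$, the second stage returns $F$ with $\|F-X\|_{\mathcal Q}=O(g\sqrt M)$, except with probability $\beta_0$.

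Let $\nu=\|\mu\|_1$. By the Laplace tail bound and Bernstein's inequality for Poisson sums, with probability $1-2\beta_0$ we have $|\hat k-\|X\|_1|\le2\Lambda$ and
$$|q(X)-q(\mu)|\le\sqrt{2\nu\Lambda}+\Lambda\qquad\text{for all }q\in\mathcal Q\cup\{\mathbf 1\}.$$

If $\hat k\le8\Lambda$, then $\nu-\sqrt{2\nu\Lambda}\le11\Lambda$, so $\nu=O(\Lambda)$. The zero output has error at most $\nu=O(\sqrt{\nu\Lambda})$.

If $\hat k>8\Lambda$, then $\|X\|_1>6\Lambda$, which forces $\nu\ge\Lambda$. Hence $\|X\|_1\le M=O(\nu)$. The sampling error and the second-stage error are then both $O(g\sqrt\nu)$. ∎

*Proof of Lemma 4.7.* Identify each $P_r$ with its density with respect to the finite measure $\sum_rP_r$. Define
$$U_r=\max_{r'}\,e^{-\eta\|r-r'\|_1}P_{r'},\qquad Z_r=\int U_r,\qquad P^*_r=U_r/Z_r .$$
Moving $r$ to a neighbor changes both $U_r$ and $Z_r$ by a factor of at most $e^\eta$, so $P^*$ is $2\eta$-DP. Since $U_r\ge P_r$, it remains to show $Z_r\le1+2\gamma$.

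Fix $r$. For $r'\ne r$, let $k(r')$ be the number of coordinates in which $r'$ differs from $r$. Let $\mathrm{par}(r')$ be obtained by moving each of these coordinates one step toward $r$. This makes $\{0,\dots,N\}^T$ a tree rooted at $r$, and
$$\|\mathrm{par}(r')-r\|_1=\|r'-r\|_1-k(r').$$
Consequently,
$$e^{-\eta\|r'-r\|_1}P_{r'}\le e^{-\eta\|\mathrm{par}(r')-r\|_1}P_{\mathrm{par}(r')}+\big(P_{r'}-e^{\eta k(r')}P_{\mathrm{par}(r')}\big)_+ .$$
Following the path from any $r'$ to the root gives
$$U_r\le P_r+\sum_{r'\ne r}\big(P_{r'}-e^{\eta k(r')}P_{\mathrm{par}(r')}\big)_+ .$$
By hypothesis, the term for $r'$ has integral at most $e^{-k(r')\ell}$. At most $(|T|N)^k$ instances have $k(r')=k$. Therefore $Z_r\le1+\sum_{k\ge1}\gamma^k\le1+2\gamma$. ∎
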